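# Data-Driven Resilience Assessment against Moving Sensor Attacks: How Many Experiments Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the data-driven sparse observability index can fall below the true index when a different set of $\ell$ sensors may be attacked at every sample. We consider autonomous linear systems of order $n$ with an invertible state matrix, noiseless state data, and an attacker who knows the whole record. For a fixed attack support, the worst-case loss is $2\ell$. For a moving support it can be $2\ell n$, however long a single experiment runs. Restarting the system removes the dependence on $n$. Among systems whose eigenvalues have largest geometric multiplicity $g$, the smallest loss that $m>g$ experiments can always guarantee is exactly
$$2\ell+\left\lfloor \frac{2\ell g-1}{m-g}\right\rfloor .$$
Almost all initial states achieve this guarantee with $n(n-1)/2+1$ samples per experiment. Hence $(2\ell+1)g$ experiments are necessary and sufficient to restore the fixed-support guarantee throughout this class. Deciding informativity is coNP-hard already for $n=1$, but for $g=1$ and fixed $n$, a polynomial-time certificate attains the guarantee above.

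## I. Introduction

Sparse observability determines how many sensor attacks a known linear system can tolerate [2], [3]. Recent studies have examined what can be guaranteed when the model is replaced by poisoned data. Shinohara, Johansson, and Sandberg [1] use data informativity [4] to define a data-driven sparse observability index. They characterize it for one trajectory and a fixed set of attacked sensors. The paper [5] constructs data transformations that destroy informativity for strong observability, and [6] establishes limits on control when a fixed group of output records is unprotected.

Attacks on a changing set of sensors have been studied for known models. Under spectral assumptions, the papers [7], [8] show that state estimation then requires no additional sensor redundancy. For estimation with lost samples, the papers [9], [10] identify eigenvalue ratios that are roots of unity as an obstruction.

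In this paper, we ask how much resilience a moving attacker can hide from the assessment of [1], and what data prevent this. To our knowledge, this question has not been considered. The model-based results do not answer it: there are systems for which mobility has no effect on state reconstruction, yet multiplies the assessment loss by $n$. For invertible state matrices and noiseless state data, our contributions are as follows:

1. For one experiment, we characterize the worst-case loss exactly when the spectrum is positive or the record is sufficiently long.
2. For $m\ge g$ generic experiments of length at least $n(n-1)/2+1$, we show that the loss $L$ of every system satisfies
$$\left\lfloor\frac{2\ell m}{m-g+1}\right\rfloor\le L\le\left\lfloor\frac{2\ell m}{m-g+g/n}\right\rfloor .$$
3. We prove a lower bound against every choice of initial states and record length. It gives the exact minimax loss and the threshold of $(2\ell+1)g$ experiments.
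4. We show that deciding informativity is coNP-hard. For $g=1$ and fixed $n$, we give a polynomial-time certificate that meets the upper bound in 2).

Section II formulates the problem and reduces it to a packing problem. Sections III and IV treat one and several experiments, respectively. Section V gives examples, and Section VI concludes.

*Notation:* We write $\|x\|_0$ for the number of nonzero entries of $x$, $D_i$ for the $i$th row of $D$, and $[A;B]$ for vertical stacking. A matrix is *$\ell$-column-sparse* if each column has at most $\ell$ nonzero entries. The sets of complex eigenvalues and eigenvectors of $A$ are $\sigma(A)$ and $\mu(A)$. An *interval* in $\mathbb Z_M$ is a set of cyclically consecutive residues. "Almost all" refers to Lebesgue measure.

## II. Problem Formulation

This section describes the system and the data, and then defines the assessment loss.

### A. System Model

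We run $m$ experiments, indexed by $j$, on the system
$$x_j(k+1)=\bar Ax_j(k),\qquad y_j(k)=\bar Cx_j(k)+a_j(k),$$
where $\bar A\in\mathbb R^{n\times n}$ and $\bar C\in\mathbb R^{p\times n}$ are unknown. The attack satisfies $\|a_j(k)\|_0\le\ell$ for a known $\ell\ge1$. In contrast to [1], its support may depend on $j$ and $k$. The attacker knows the model and the states of all experiments, as when stored outputs are poisoned.

Throughout, $\bar A$ is invertible, which holds for every sampled continuous-time linear system. We denote by $g$ the largest geometric multiplicity of its eigenvalues. We call $\bar A$ *nonresonant* if no ratio of two distinct eigenvalues is a root of unity.

### B. Data Model

A *design* consists of initial states $x_1(0),\dots,x_m(0)$ and a length $T$. The matrices $X^-$, $X^+$, $Y$, and $\bar E$ have columns $x_j(k)$, $x_j(k+1)$, $y_j(k)$, and $a_j(k)$, respectively, for $1\le j\le m$ and $0\le k<T$. We also write $x_j(k)=\bar A^kx_j(0)$ beyond the recorded times. The systems that explain the data form the set
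$$\Sigma\triangleq\{(A,C): X^+=AX^-,\ \ Y-CX^-\text{ is $\ell$-column-sparse}\}.$$

A design is *admissible* if $\operatorname{rank}X^-=n$. In that case $A=\bar A$ throughout $\Sigma$. Other designs certify nothing, because $A$ and $C$ can be set to zero on a vector outside the range of $X^-$.

We will use a standard fact (cf. [11]):

**(F)** The $\bar A$-invariant subspace $U\subseteq\mathbb C^n$ generated by $t$ vectors meets each eigenspace in dimension at most $t$.

Indeed, $U$ is spanned by the generators and $(\bar A-\lambda I)U$, so $\bar A-\lambda I$ has nullity at most $t$ on $U$. In particular, admissibility requires $m\ge g$.

### C. Sparse Observability

The sparse observability index is the largest number of arbitrary sensors that can be removed while preserving observability. By the PBH test [1, Proposition 1], it equals
$$\delta(A,C)=\min_{v\in\mu(A)}\|Cv\|_0-1,$$
where the value $-1$ means that the pair is unobservable. Following [1], the true and data-driven indices are
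$$\delta^{\max}\triangleq\delta(\bar A,\bar C),\qquad \varrho^{\max}\triangleq\min_{(A,C)\in\Sigma}\delta(A,C).$$
The data are *informative for $\varrho$-sparse observability* if $\varrho\le\varrho^{\max}$. No valid method can certify more than $\varrho^{\max}$, since any member of $\Sigma$ could be the true system.

**Definition 1.** For given $\bar A$ and an admissible design, the *assessment loss* $L$ is the maximum of $\delta^{\max}-\varrho^{\max}$ over all $p$, all $\bar C$, and all attacks.

### D. Problem of Interest

Our goal is to compute $L$ and to minimize it through the design. We first eliminate the sensors and the attack from its definition.

**Definition 2.** A matrix $D\in\mathbb C^{N\times n}$ is a *mask* for $v\in\mu(\bar A)$ if $Dv$ has no zero entry and $DX^-$ is $2\ell$-column-sparse.

**Lemma 1.** For an admissible design, $L$ is the largest number of rows of a mask. In particular, $2\ell\le L\le2\ell n$.

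*Proof.* Let $(\bar A,C)\in\Sigma$ and $v$ attain $\varrho^{\max}$. Put $D=\bar C-C$ and $E=Y-CX^-$. Then $DX^-=E-\bar E$ is $2\ell$-column-sparse, and
$$\delta^{\max}-\varrho^{\max}\le\|\bar Cv\|_0-\|Cv\|_0\le\|Dv\|_0 .$$
The rows with $D_iv\ne0$ form a mask.

Conversely, let $D$ be a mask for $v$ with $N$ rows. Replace each row by its real or imaginary part, choosing one that does not annihilate $v$. Since $X^-$ is real, this gives a real mask. If the eigenvalue is real, replace $v$ by $\operatorname{Re}v+t\operatorname{Im}v$, with real $t$ chosen so that $Dv$ still has no zero entry.

Let $B$ be a real matrix with kernel $\operatorname{span}\{\operatorname{Re}v,\operatorname{Im}v\}$. The only eigenvectors annihilated by $B$ are the multiples of $v$ and of its conjugate. Using $N$ copies of $B$, set
$$\bar C=[D;B;\dots;B],\qquad C=[0;B;\dots;B].$$
Their indices are $N-1$ and $-1$. Split each column to write $(\bar C-C)X^-=E-\bar E$, with $E$ and $\bar E$ both $\ell$-column-sparse. Under the attack $\bar E$, we have $Y=CX^-+E$. Thus $(\bar A,C)\in\Sigma$ and $L\ge N$.

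Finally, any $2\ell$ rows that do not annihilate $v$ form a mask. Given $n$ independent columns of $X^-$, each row of a mask is nonzero on one of them, so $N\le2\ell n$. ∎

In the fixed-support model of [1], the same proof gives a loss of exactly $2\ell$. There, $\bar C-C$ has at most $2\ell$ nonzero rows, and a mask with $2\ell$ rows can be split by rows. This is our benchmark.

The attacks below use the following schedule.

**Lemma 2.** For integers $1\le u\le M$, there are $\lfloor2\ell M/u\rfloor$ intervals of length $u$ in $\mathbb Z_M$, with repetitions allowed, such that each residue lies in at most $2\ell$ of them.

*Proof.* Take that many disjoint blocks of $u$ consecutive integers in $\{0,\dots,2\ell M-1\}$ and reduce them modulo $M$. ∎

## III. Assessment Loss from One Experiment

We first describe masks for long records. We then compute $L$ for $m=1$, which is the data model of [1].

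### A. Structure of Long Records

Define $H\triangleq\binom{n+2\ell}{2\ell+1}$. The next lemma holds for every $m$. It uses products to eliminate an unknown switching pattern, an idea from hybrid system identification [12].

**Lemma 3.** There is an integer $M\ge1$, depending only on $\bar A$, with the following properties.

1. For $\lambda,\eta\in\sigma(\bar A)$, we have $\lambda^M=\eta^M$ if and only if $\eta/\lambda$ is a root of unity.
2. Suppose $T\ge H$ and $DX^-$ is $2\ell$-column-sparse. For each $j$ and each integer $a\ge0$, at most $2\ell$ of the sequences $t\mapsto D_ix_j(a+Mt)$ are not identically zero.

*Proof.* Let $G$ be the multiplicative group generated by $\sigma(\bar A)$, and let $M$ be the order of its finite torsion subgroup. Then 1) holds, and $G^M\triangleq\{\gamma^M:\gamma\in G\}$ is free abelian.

For a set $\mathcal I$ of $2\ell+1$ rows, put $F(x)=\prod_{i\in\mathcal I}D_ix$. Forms of degree $2\ell+1$ in $n$ variables constitute a space of dimension $H$, on which composition with $\bar A$ acts linearly. By the Cayley–Hamilton theorem, $F(x_j(k))$ satisfies a monic linear recurrence of order $H$. Its first $H$ terms vanish, so all its terms vanish.

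The sequences $t^e\gamma^t$, with $e\ge0$ and $\gamma\in G^M$, are linearly independent. Their span is therefore isomorphic to a Laurent polynomial ring over $\mathbb C[t]$, which has no zero divisors. The sequences in 2) lie in this ring, and any $2\ell+1$ of them have product zero. Hence at most $2\ell$ are nonzero. ∎

### B. Exact Loss

Let $e_\lambda$ be the algebraic multiplicity of $\lambda$, and define
$$R_\lambda\triangleq\{\zeta:\ \zeta\text{ is a root of unity},\ \lambda\zeta\in\sigma(\bar A),\ e_{\lambda\zeta}\ge e_\lambda\}.$$
For a finite set $R\ni1$ of roots of unity, let $\nu(R)$ be the largest $N$ for which there are periodic functions
$$h_i(k)=1+\sum_{\zeta\in R\setminus\{1\}}\alpha_{i\zeta}\zeta^k,\qquad \alpha_{i\zeta}\in\mathbb C,\quad i=1,\dots,N,\tag{1}$$
of which at most $2\ell$ are nonzero at each $k$.

**Theorem 1.** Consider an admissible design with $m=1$.

1. If all eigenvalues of $\bar A$ are real and positive, then $L=\lfloor2\ell T/(T-n+1)\rfloor$.
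2. If $T\ge H$, then $L=\max_{\lambda\in\sigma(\bar A)}\nu(R_\lambda)$.

*Proof.* By admissibility and the Cayley–Hamilton theorem, the map $c\mapsto f(k)=cx_1(k)$ is a bijection from complex rows onto
$$\mathcal F=\operatorname{span}\{k^e\lambda^k:\lambda\in\sigma(\bar A),\ 0\le e<e_\lambda\}.$$
Let $q(z)=\det(zI-\bar A)/(z-\lambda)$. The states $x_1(0),\dots,x_1(n-1)$ are independent, so $v=q(\bar A)x_1(0)$ is nonzero. It is an eigenvector for $\lambda$, and by (F) it is unique up to scale.

The number $cv$ is obtained by applying $q$, evaluated at the shift operator, to $f$ at time zero. This operator maps $k^{e_\lambda-1}\lambda^k$ to a nonzero multiple of $\lambda^k$ and annihilates the other basis sequences. Consequently,
$$cv\ne0\iff\text{the coefficient of $k^{e_\lambda-1}\lambda^k$ in $f$ is nonzero}.\tag{2}$$

For 1), we use a classical bound [13, Part V, Problem 75]. A nonzero sum $\sum P_\lambda(k)\lambda^k$ with distinct positive bases and $\deg P_\lambda<e_\lambda$ has at most $\sum e_\lambda-1$ real zeros. (Zero counting for positive spectra is also used in [7].) Each row of a mask is thus nonzero at $T-n+1$ or more samples, which gives $N(T-n+1)\le2\ell T$.

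For the reverse inequality, take the intervals of length $T-n+1$ in $\mathbb Z_T$ from Lemma 2. For each interval, some nonzero $f\in\mathcal F$ vanishes at the remaining $n-1$ times. Its coefficient in (2) is nonzero, since otherwise it would have fewer than $n-1$ zeros. The corresponding rows form a mask.

For 2), functions (1) with $R=R_\lambda$ give sequences $k^{e_\lambda-1}\lambda^kh_i(k)\in\mathcal F$. By (2), they define a mask. Hence $L\ge\nu(R_\lambda)$.

Conversely, take a mask for $v$ and write
$$D_ix_1(k)=\sum_\eta P_{i\eta}(k)\eta^k .$$
Let $\alpha_{i\zeta}$ be the coefficient of $k^{e_\lambda-1}$ in $P_{i,\lambda\zeta}$. By (2), we may scale the rows so that $\alpha_{i1}=1$. Define $h_i$ by (1) with $R=R_\lambda$.

Along $k=a+Mt$, the polynomial multiplying $(\lambda^M)^t$ is
$$\lambda^a\sum_\zeta\zeta^aP_{i,\lambda\zeta}(k),$$
where $\zeta$ ranges over the roots of unity with $\lambda\zeta\in\sigma(\bar A)$. Its coefficient of $k^{e_\lambda-1}$ is $\lambda^ah_i(a)$. Thus $h_i(a)\ne0$ implies that $t\mapsto D_ix_1(a+Mt)$ is not identically zero. By Lemma 3, this happens for at most $2\ell$ indices $i$ for each $a$. The mask therefore has at most $\nu(R_\lambda)$ rows. ∎

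**Corollary 1.** Consider an admissible design with $m=1$ and $T\ge H$. If $\bar A$ is nonresonant, then $L=2\ell$. If some eigenvalue ratio is a root of unity of order $Q\ge2$, then $L\ge\lfloor2\ell Q/(Q-1)\rfloor$.

*Proof.* In the first case, every $R_\lambda$ equals $\{1\}$. In the second, label the two eigenvalues $\lambda$ and $\lambda\zeta$ so that $e_\lambda\le e_{\lambda\zeta}$. The function $1-\zeta^{k-a}$ has the form (1) and vanishes when $k\equiv a\pmod Q$. Apply Lemma 2 with $u=Q-1$. ∎

The upper bound $2\ell n$ is attained by a ring. Let $\bar A$ be the cyclic permutation matrix $S_n$. In an admissible experiment, the states run periodically through a basis, and the sum of that basis is an eigenvector. Taking $2\ell$ copies of each dual basis row gives $L=2\ell n$ for every $T\ge n$. A longer experiment is therefore of no help.

## IV. Assessment Loss from Several Experiments

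This section shows that restarts control the loss for every invertible $\bar A$. We derive bounds for each system, determine the minimax loss, and discuss computation.

### A. Bounds for Every System

The main step is to show that no nonzero row vanishes on too many samples. The natural window length for this count depends on the row, so we need one weighting of the samples that suits all window lengths.

Let $J,K_1,\dots,K_n$ be independent random variables, with $J$ uniform on $\{1,\dots,m\}$ and $K_r$ uniform on $\{0,\dots,r-1\}$. Define
$$K\triangleq K_1+\dots+K_n,\qquad T_0\triangleq\frac{n(n-1)}2+1,\qquad \theta\triangleq\frac{m-g+g/n}{m}.$$
Note that $0\le K<T_0$. Below, $\mathbb P$ refers only to the random sample $(J,K)$.

**Lemma 4.** Let $m\ge g$. For almost all initial states, every nonzero row $c\in\mathbb C^{1\times n}$ satisfies
$$\mathbb P\big[c\,x_J(K)\ne0\big]\ge\theta,\tag{3}$$
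and $cx_j(\cdot)$ is identically zero for at most $g-1$ indices $j$.

*Proof.* By taking real or imaginary parts, it suffices to treat real $c$. Let $q$ be the monic real polynomial of least degree with $cq(\bar A)=0$. Put
$$r=\deg q,\qquad W_q=\{w\in\mathbb R^{1\times n}:wq(\bar A)=0\},\qquad d=\dim W_q .$$
Each complex linear factor of $q(\bar A)$ has nullity at most $g$, so $d\le\min\{n,gr\}$. Define
$$\rho_j=\dim\operatorname{span}\{c\bar A^k:\ k\ge0,\ cx_j(k)=0\}.$$
We claim that, outside one null set of initial states,
$$\sum_{j=1}^m\rho_j\le d-1\quad\text{for every real }c\ne0.\tag{4}$$

The claim follows from a dimension count of the kind used for generic frames [14]. Fix $q$ and finite sets of times $\mathcal K_1,\dots,\mathcal K_m$ with $\sum_j|\mathcal K_j|=d$. Let $\mathcal U$ consist of the unit rows $w\in W_q$ such that, for each $j$, the rows $w\bar A^k$, $k\in\mathcal K_j$, are independent. This is an open subset of a sphere of dimension $d-1$. For $w\in\mathcal U$, the conditions
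$$w\bar A^kx_j(0)=0,\qquad k\in\mathcal K_j,\quad j=1,\dots,m,$$
are $d$ independent linear equations in the initial states.

The tuples $(w,x_1(0),\dots,x_m(0))$ that satisfy them form a smooth manifold of dimension $(d-1)+(mn-d)=mn-1$. Its projection to $\mathbb R^{mn}$ is null. There are finitely many possible $q$, since $q$ divides the characteristic polynomial, and countably many choices of the sets $\mathcal K_j$.

If (4) fails for some $c$, choose for each $j$ a set of $\rho_j$ zero times that give independent rows. Discard times until $d$ remain in total. The initial states then lie in one of the null sets above. This proves (4).

By minimality of $q$ and invertibility of $\bar A$, any $r$ consecutive rows $c\bar A^k,\dots,c\bar A^{k+r-1}$ are independent. Hence $cx_j(\cdot)$ has at most $\rho_j$ zeros in any window of $r$ consecutive times. Conditioned on all $K_i$ with $i\ne r$, the time $K$ is uniform on such a window. Therefore,
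$$\mathbb P\big[cx_J(K)=0\big]\le\frac{d-1}{mr}=\frac{d}{mr}\Big(1-\frac1d\Big)\le\frac gm\Big(1-\frac1n\Big)=1-\theta .$$

Finally, $\rho_j=r$ whenever $cx_j(\cdot)\equiv0$. By (4) and $d\le gr$, this occurs for fewer than $g$ indices. ∎

The exceptional set does not depend on $c$. Thus the lemma applies even though the attacker acts after seeing the initial states.

**Theorem 2.** Let $m\ge g$.

1. Every admissible design satisfies
$$L\ge\left\lfloor\frac{2\ell m}{m-g+1}\right\rfloor.\tag{5}$$
2. For almost all initial states and every $T\ge T_0$, the design is admissible and
$$L\le\left\lfloor\frac{2\ell m}{m-g+g/n}\right\rfloor.\tag{6}$$
3. If $\bar A$ is nonresonant and $T\ge H$, equality holds in (5) for almost all initial states.

*Proof.* For 1), identify the experiments with $\mathbb Z_m$ and take the intervals $\mathcal I_i$ of length $m-g+1$ from Lemma 2. Let $U_i$ be the invariant subspace generated by the $g-1$ states $x_j(0)$ with $j\notin\mathcal I_i$.

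Fix an eigenspace of dimension $g$. By (F), each $U_i$ meets it in a proper subspace, so it contains a vector $v$ outside all $U_i$. Choose $D_i$ to vanish on $U_i$ but not on $v$. In experiment $j$, only rows with $j\in\mathcal I_i$ can be nonzero. Hence $D$ is a mask, and Lemma 1 gives (5).

For 2), inequality (3) and $\theta>0$ show that no nonzero row annihilates $X^-$. For a mask with $N$ rows,
$$N\theta\le\mathbb E\,\|Dx_J(K)\|_0\le2\ell,$$
which gives (6).

For 3), the design is admissible because $H\ge\binom{n+2}{3}\ge T_0$. With $M$ from Lemma 3, distinct eigenvalues have distinct $M$th powers. Hence $D_ix_j(k)\not\equiv0$ implies $D_ix_j(Mt)\not\equiv0$. By Lemma 3, at most $2\ell$ rows of a mask are not identically zero in a given experiment. By Lemma 4, each row has this property in at least $m-g+1$ experiments. Thus $N(m-g+1)\le2\ell m$. ∎

The denominators in (5) and (6) differ by less than one. In this sense, all resonances together cost less than one experiment.

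### B. Necessary and Sufficient Number of Experiments

One might hope to improve the worst-case guarantee by choosing the initial states with knowledge of $\bar A$. A system of $g$ identical rings rules this out.

**Theorem 3.** Let $\bar A=I_g\otimes S_s$, so that $n=gs$. Let $m\ge g$ and $b=\lfloor(n-1)/m\rfloor$.

1. Every admissible design satisfies $L\ge\lfloor2\ell s/(s-b)\rfloor$. If $m$ divides $n-1$, this bound equals the right-hand side of (6).
2. Suppose $b\ge1$, and let $N=\lfloor2\ell s/(s-b+1)\rfloor$ and $p\ge N+g-1$. For almost every $\bar C\in\mathbb R^{p\times n}$, every admissible design admits an attack with $\delta^{\max}-\varrho^{\max}\ge N$.

*Proof.* Let $U_t$ be the complex span of the states $x_j(k)$ with $1\le j\le m$ and $0\le k<t$. Then $\dim U_b\le mb<n$, and $b<s$.

For 1), the matrix $\bar A$ is diagonalizable, so some eigenvector $v$ lies outside $U_b$. It also lies outside $\bar A^aU_b$ for every $a$.

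Take the intervals $\mathcal I_i$ of length $s-b$ in $\mathbb Z_s$ from Lemma 2, and write their complements as $\{a_i,\dots,a_i+b-1\}$. Choose $D_i$ to vanish on $\bar A^{a_i}U_b$ but not on $v$. Since $\bar A^s=I$, we have $D_ix_j(k)=0$ whenever $k\bmod s\notin\mathcal I_i$. Thus $D$ is a mask of the required size. If $b=(n-1)/m$, then $(s-b)/s=\theta$, which gives the last assertion of 1).

For 2), almost every $\bar C$ has the property that any $g$ rows are independent on every eigenspace. Indeed, failure means that one of finitely many nonzero polynomials in $\bar C$ vanishes. Fix such a $\bar C$. Each eigenspace has a basis dual to the first $g$ rows, and this basis is real if the eigenvalue is real. Each of its vectors satisfies $\|\bar Cv\|_0=p-g+1$, the smallest possible value. Hence $\delta^{\max}=p-g$.

Given a design, choose one of these basis vectors $v\notin U_b$. Let $V$ be the real span of $\operatorname{Re}v$ and $\operatorname{Im}v$. For each nonzero $u\in V$, the vectors $u$ and $\bar Au$ span $V$. If such a $u$ belonged to $U_{b-1}$, we would get $v\in U_b$. Therefore $V\cap U_{b-1}=\{0\}$. Since $\bar AV=V$, also $V\cap\bar A^aU_{b-1}=\{0\}$ for every $a$.

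Select $N$ sensors with $\bar C_iv\ne0$. Assign to them the intervals of length $s-b+1$ from Lemma 2, with complements $\{a_i,\dots,a_i+b-2\}$. For each selected sensor, choose a real row $D_i$ that vanishes on $\bar A^{a_i}U_{b-1}$ and agrees with $\bar C_i$ on $V$. Set the other rows to zero.

Then $DX^-$ is $2\ell$-column-sparse. Splitting it as in Lemma 1 gives an attack for which $(\bar A,\bar C-D)\in\Sigma$. Finally, $\|(\bar C-D)v\|_0=p-g+1-N$. ∎

Theorems 2 and 3 give our main result.

**Corollary 2.** For $m\ge g$, let $L^*$ be the supremum, over all invertible $\bar A$ of any order with largest geometric multiplicity $g$, of the smallest loss of an admissible design with $m$ experiments. Then
$$L^*=\begin{cases}\infty,&m=g,\\[1mm] 2\ell+\left\lfloor\dfrac{2\ell g-1}{m-g}\right\rfloor,&m>g.\end{cases}\tag{7}$$
In particular, $L^*=2\ell$ if and only if $m\ge(2\ell+1)g$.

*Proof.* If $m=g$, then $b=s-1$ in Theorem 3. Thus $L\ge2\ell s$, which is unbounded in $s$.

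If $m>g$, the value in (7) is the largest integer strictly below $2\ell m/(m-g)$. By (6), it is an upper bound. In Theorem 3, $b/s\to g/m$ as $s\to\infty$, so $2\ell s/(s-b)\to2\ell m/(m-g)$. The lower bound therefore reaches that integer for all large $s$.

Finally, the floor in (7) is zero exactly when $m-g\ge2\ell g$. ∎

For $g=1$, a second experiment reduces the worst-case loss from $2\ell n$ to at most $4\ell-1$. With $2\ell+1$ experiments, the loss is that of a fixed attacker. Independent Gaussian initial states and $T\ge T_0$ achieve both guarantees with probability one, without knowledge of $\bar A$.

The lower bound does not rely on specially constructed sensors. For $m>g$, the number $N$ in part 2) of Theorem 3 also equals (7) for large $s$.

The loss is also specific to the data-driven setting. Let $g=1$. For any indices $i_0,\dots,i_{n-1}$, the determinant of the rows $\bar C_{i_k}\bar A^k$, $0\le k<n$, is a nonzero polynomial in $\bar C$. To see this, set every row of $\bar C$ equal to one observable row. Thus, for almost every $\bar C$, each $x\ne0$ satisfies $\|\bar C\bar A^kx\|_0=p$ for some $k<n$. With a known model, $n$ samples then determine the state whenever $2\ell<p$, whether the attack moves or not. This includes the ring $S_n$.

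### C. Complexity and Polynomial-Time Algorithm

For a known model, computing the index is coNP-hard in general and polynomial when $g=1$ [15]. By (F), an admissible single experiment forces $g=1$. The spectral condition for polynomial-time computation in [1] is therefore automatic in the setting of that paper. A moving support changes this conclusion.

**Proposition 1.** With $\ell$ and $\varrho$ as part of the input, deciding informativity for $\varrho$-sparse observability is coNP-hard. This holds even if $n=m=1$ and $\Sigma$ is known to be nonempty.

*Proof.* We reduce from vertex cover; the resulting instances are a variant of the closest string problem [16]. Take a graph with vertices $1,\dots,p$ and edges $\varepsilon_1,\dots,\varepsilon_{T-1}$, and let $2\le\ell<p$. Set $\bar A=1$ and $x_1(k)=1$. Let $y_1(0)$ be the all-ones vector. For $k\ge1$, let $y_1(k)$ be zero at the two endpoints of $\varepsilon_k$ and one elsewhere. The all-ones matrix $C\in\mathbb R^{p\times1}$ explains these data.

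The data fail to be informative for $(p-\ell)$-sparse observability exactly when some consistent $C$ has at least $\ell$ zeros. Consistency at time zero forces such a $C$ to be zero on a set $\mathcal S$ of size $\ell$ and one elsewhere. It then differs from $y_1(k)$ in $\ell+2-2|\mathcal S\cap\varepsilon_k|$ entries. Hence it is consistent exactly when $\mathcal S$ is a vertex cover. ∎

The guarantee (6) does not require the exact index. Algorithm 1 treats each sensor separately and combines the results by sorting.

---

**Algorithm 1.** Resilience certificate for $g=1$

**Input:** $X^-$, $X^+$, $Y$, and $\ell$, from an admissible design with $T\ge T_0$
**Output:** A certified index $\hat\varrho$

1. Compute $\bar A=X^+(X^-)^\dagger$ and an eigenvector $v_\lambda$ for each eigenvalue $\lambda$.
2. For each sensor $i$ and each $\lambda$, compute
$$\kappa_{i\lambda}=\min\big\{\mathbb P[(y_J(K))_i\ne cx_J(K)]:\ c\in\mathbb R^{1\times n},\ cv_\lambda=0\big\}.$$
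3. By sorting, find the largest size $\beta_\lambda$ of a sensor set $\mathcal S$ with $\sum_{i\in\mathcal S}\kappa_{i\lambda}\le\ell$.
4. Return $\hat\varrho=p-1-\max_\lambda\beta_\lambda$.

---

**Proposition 2.** Let $g=1$, and consider an admissible design with $T\ge T_0$. Then $\hat\varrho\le\varrho^{\max}$. For almost all initial states, every $\bar C$ and every attack satisfy
$$\hat\varrho\ge\delta^{\max}-\left\lfloor\frac{2\ell m}{m-1+1/n}\right\rfloor .$$
For fixed $n$ and given eigenvectors, the number of exact arithmetic operations is polynomial in the size of the data, uniformly in $\ell$.

*Proof.* Let $(\bar A,C)\in\Sigma$ and $\mathcal S=\{i:C_iv_\lambda=0\}$. Then
$$\sum_{i\in\mathcal S}\kappa_{i\lambda}\le\mathbb E\,\|y_J(K)-Cx_J(K)\|_0\le\ell .$$
Hence $\|Cv_\lambda\|_0\ge p-\beta_\lambda$, which gives $\hat\varrho\le\varrho^{\max}$.

Next, let $\mathcal S$ attain $\beta_\lambda$, and put $\mathcal S'=\{i\in\mathcal S:\bar C_iv_\lambda\ne0\}$. For $i\in\mathcal S'$, a minimizer $c$ in Step 2 differs from $\bar C_i$. Applying (3) to $c-\bar C_i$ gives
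$$\theta\le\kappa_{i\lambda}+\mathbb P[(a_J(K))_i\ne0].$$
Summing over $\mathcal S'$ yields $|\mathcal S'|\le\lfloor2\ell/\theta\rfloor$. Therefore $\beta_\lambda\le p-\|\bar Cv_\lambda\|_0+\lfloor2\ell/\theta\rfloor$, which proves the lower bound.

To implement Step 2, consider the equation $cv_\lambda=0$ together with all sample equations that a minimizer satisfies. The same solution set is defined by $cv_\lambda=0$ and at most $n-1$ of the sample equations, and every solution is a minimizer. It thus suffices to enumerate the sets of at most $n-1$ samples and evaluate one solution of each solvable system. ∎

## V. Numerical Example

We first revisit the linearized pendulum of [1], whose frequency is $\omega=\sqrt{9.8}$. We use two angle sensors, two velocity sensors, and one sensor measuring their sum:
$$\bar C=[1\ 0;\ 1\ 0;\ 0\ 1;\ 0\ 1;\ 1\ 1].$$
Let $\ell=1$. For both sampling times below, $\delta^{\max}=4$, so the fixed-support assessment always returns at least $2$.

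At the sampling time $0.05$ s used in [1], the system is nonresonant because $0.05\,\omega/\pi$ is irrational. Corollary 1 gives $\varrho^{\max}\ge2$ for every admissible single experiment with $T\ge4$.

At four samples per period, we have
$$\bar A=\begin{bmatrix}0&1/\omega\\-\omega&0\end{bmatrix}.$$
From $x_1(0)=[1;0]$, the state alternates between the coordinate axes. Let the attacker erase sensor 1 at even times and sensor 3 at odd times, so that both always read zero. The data are then also explained by a system whose first four sensor rows are zero, with sensor 2 attacked at even times and sensor 4 at odd times. Since $L\le4$, we obtain $\varrho^{\max}=0$.

Now add an experiment from $x_2(0)=[1;1]$, with $T\ge2$. The data contain four pairwise independent states, and every nonzero row is nonzero on at least three of them. A mask thus satisfies $3N\le8$. Hence $L=2$, and every attack leaves $\varrho^{\max}\ge2$.

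For a larger example, take the ring $S_{61}$ with $\ell=2$. Each $m$ below divides $60$, so Theorems 2 and 3 give the exact loss of an optimal design.

| Experiments $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Loss, moving support | 244 | 7 | 5 | 5 | 4 |
| Loss, fixed support | 4 | 4 | 4 | 4 | 4 |

## VI. Conclusion

We quantified the resilience that a moving sensor attacker can hide from a data-driven assessment of a system with an invertible state matrix. In one long experiment, the loss is determined by eigenvalue ratios that are roots of unity, and it can reach $2\ell n$. With several experiments, its minimax value is (7). Exactly $(2\ell+1)g$ experiments are needed to recover the fixed-support guarantee for every such system.

The results assume exact state data, and the lower bounds allow the attacker to know all initial states in advance. Noisy data, singular state matrices, and attackers who must act before later initial states are drawn remain open. We also do not know whether a certificate meeting (6) can be computed in time polynomial in $n$.
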